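# Boosting with Branching Programs Requires Superlinear Size

Claude

*Autonomous unpublished manuscript*

Under the $\delta$-weak learning hypothesis, a majority vote of $O(m)$ predicates has training error $\varepsilon$, where $m=\delta^{-2}\ln(1/\varepsilon)$. Mansour and McAllester showed that a branching program of size polynomial in $m$ can do the same, and asked for a better construction or a lower bound. Known programs for majority bring the size down to $m$ times a polylogarithmic factor. We prove that the extra factor cannot be made constant: whenever $m$ tends to infinity, the required size divided by $m$ also tends to infinity. The programs are unrestricted. They need not be leveled, and may reuse predicates in any order. The proof gives two further results. Programs of size $o(n\log^* n)$ agree with the majority of $n$ bits on only a $1/2+o(1)$ fraction of the inputs, and programs of size $O(n)$ cannot compute approximate majority for any constant gap.

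## 1. INTRODUCTION

A boosting algorithm combines predicates that are slightly better than guessing into an accurate rule. The size of the rule depends on its representation. With advantage $\delta$ and target error $\varepsilon$, an unweighted vote of $O(m)$ predicates suffices, where $m=\delta^{-2}\ln(1/\varepsilon)$ [Fre95]. Decision trees can also boost, but at exponential size [KM96].

Mansour and McAllester [MM02] showed that merging nodes removes the exponential cost. Their branching programs have error $\exp(-\Omega(\delta^2\sqrt{|T|}))$, and their method led to boosting algorithms that tolerate noise [KS05, LS05]. They left open how small such a program can be. If predicates may be reused, one can compute a vote and implement it by the construction of Sinha and Thathachar [ST97], obtaining size $O(m\log^3 m)$. What remains is whether branching programs can match voting, with error $\exp(-\Omega(\delta^2|T|))$.

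We show that they cannot, in any range of the parameters. For every $K$, more than $Km$ nodes are needed once $m$ is large enough (Theorem 4.7). This is a statement about the representation, so it applies to every algorithm that outputs a branching program.

Superlinear bounds are known for computing majority exactly [AM88, BPRS90, LRT22]. They do not apply to boosting, because they use inputs next to the threshold, which the weak learning hypothesis excludes. The relevant task is the *coin problem* of detecting the bias of independent bits [BV10]. It has memory lower bounds for one pass [BGW20, BGZ21] and for several passes in the same order [BGL+24]. Its worst-case version, approximate majority, has lower bounds for read-once programs [Wan24] and for constant-depth circuits [CR96]. We know of no published superlinear bound for either task in unrestricted branching programs.

Two arguments are needed. When the error is not very small, we remove the readings of a variable one at a time, using a decoupling step modeled on weak regularity [FK99]. This shows that the first-level Fourier coefficients of an $N$-node program have absolute sum $O(\sqrt{N/\log^*N})$. When the error is small, we construct a mostly positive and a mostly negative input that reach the same leaf. The nested scales in that construction follow the pattern of Shelah's proof of the Hales–Jewett theorem [She88].

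Section 2 gives the model and reduces boosting to the coin problem. Sections 3 and 4 contain the two arguments. Section 5 describes what is left open.

## 2. PRELIMINARIES

### 2.1. Branching Programs

Variables and labels take values $\pm1$. A *branching program* is a rooted acyclic graph. Each internal node queries a variable and has an outgoing edge for each value, and each leaf has a label. An $\mathcal H$-program queries predicates from a class $\mathcal H$.

We place the internal nodes at positions $1,2,\ldots$ in topological order, with the leaves beyond all positions. When a variable is fixed, its nodes become *blank*: they keep their positions, query nothing, and have one outgoing edge. Every path we consider is the path taken under some assignment. Under a single assignment, two paths that meet stay together. Hence paths that leave an interval of positions at different nodes are disjoint inside it.

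Let $\mathrm{tow}_0(Q)=Q$ and $\mathrm{tow}_{j+1}(Q)=2^{\mathrm{tow}_j(Q)}$. Let $\log^*N$ be the least $j$ with $\mathrm{tow}_j(1)\ge N$.

### 2.2. The Weak Learning Hypothesis and the Coin Problem

A class $\mathcal H$ and a target $f$ satisfy the *$\delta$-weak learning hypothesis* if, under every distribution, some $h\in\mathcal H$ has error at most $1/2-\delta$. Let $B(\delta,\varepsilon)$ be the least $N$ such that, for every such pair and every training sample, some $\mathcal H$-program with at most $N$ nodes has training error at most $\varepsilon$.

For $0<\beta\le1/2$, choose a uniform sign $b$ and give the variables independent values of mean $b\beta$. The *coin error* $\mathrm{err}_\beta(T)$ is the probability that $T$ does not output $b$.

**Lemma 2.1.** *Let $\delta\le1/6$ and $\varepsilon'>\varepsilon$. If every program with at most $N$ nodes has $\mathrm{err}_{3\delta}\ge\varepsilon'$, then $B(\delta,\varepsilon)>N$.*

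*Proof.* Take as instances the $x\in\{\pm1\}^u$ with $|\sum x_i|\ge2\delta u$. Let $f$ be the sign of the sum and let $\mathcal H$ consist of the coordinates. On each instance at least a $1/2+\delta$ fraction of the coordinates is correct, so the weak learning hypothesis holds by averaging.

In the coin experiment, $\Pr[b\sum x_i\ge2\delta u]\to1$ as $u\to\infty$. Hence some training sample, with repetitions, has variation distance less than $\varepsilon'-\varepsilon$ from that experiment. Repeated instances can be made distinct by a tag that the predicates ignore. ∎

## 3. A LOWER BOUND FOR SMALL ADVANTAGE

In this section the variables are independent uniform signs, and $S$ is their sum. A sum of at most $s$ such signs has fourth moment at most $3s^2$. For a function $F$ of the variables define

$$\mathrm{adv}(F)=\mathbb E\big|\mathbb E[S\mid F]\big|=\max_{|\phi|\le1}\mathbb E[\phi(F)S].$$

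### 3.1. Two Tools

An *automaton of width $w$* reads $X_1,\ldots,X_D$ in order. It has at most $w$ states at each time, and its transitions may depend on the time. The first lemma is a version of the one-pass coin bounds [BGW20, BGZ21] that allows side information.

**Lemma 3.1.** *Let $X_1,\ldots,X_D$ be disjoint sets of at most $s$ variables each, with sums $S_i$. Let $t_i$ be a function of $X_i$, and put $t=(t_1,\ldots,t_D)$. If an automaton of width $w$ recognizes the event $A$, then*

$$\mathbb E\Big|\mathbb E\Big[1_A\sum_iS_i\,\Big|\,t\Big]\Big|\le 8w^{1/3}D^{-1/12}\sqrt{Ds}+\sum_i\mathrm{adv}(t_i).$$

*Proof.* Replace $S_i$ by $Z_i=S_i-\mathbb E[S_i\mid t_i]$. This accounts for the last term, and $\mathbb EZ_i^4\le48s^2$.

Condition on $t$, which leaves the $X_i$ independent. Let $a_i$ be the probability of $A$ given $X_1,\ldots,X_i$, and put $\Delta_i=a_i-a_{i-1}$. Then $\mathbb E[1_AZ_i]=\mathbb E[\Delta_iZ_i]$ and $\sum\mathbb E\Delta_i^2\le1$. For a state $v$ at time $i-1$, let $p_v$ be its probability and let $d_v=\mathbb E[|\Delta_i|\mid v]$. Thus $\sum_vp_vd_v^2\le1$.

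Let $a_i'$ come from an independent run. Then $|a_i-a_i'|$ is a submartingale in $[0,1]$. When both runs are at $v$, its expected increment is at least $d_v$, by Jensen's inequality. Therefore $\sum_vp_v^2d_v\le1$, and Hölder's inequality gives

$$\sum_i\mathbb E|\Delta_i|=\sum_v(p_vd_v^2)^{1/3}(p_v^2d_v)^{1/3}\le(wD)^{1/3}.$$

Now average over $t$, and separate the cases $|Z_i|\le y$ and $|Z_i|>y$. Applying Cauchy–Schwarz to the second gives

$$\sum_i\mathbb E|\Delta_iZ_i|\le y(wD)^{1/3}+\sqrt{48D}\,s/y.$$

Take $y=D^{1/12}\sqrt s$. ∎

A *section* of $\psi(X_1,\ldots,X_M)$ in $X_i$ is a function obtained by fixing all the other arguments. The next lemma uses the energy increment argument of [FK99].

**Lemma 3.2.** *Let the $X_i$ be independent, let $|\psi|\le1$, and let $h=\sum_{j=1}^Lc_j\prod_i\phi_{ji}(X_i)$ with $\|\phi_{ji}\|_2\le1$. For every $\eta>0$ there are $t_1,\ldots,t_M$, where $t_i$ is a tuple of at most $L/\eta^2$ sections of $\psi$ in $X_i$, such that*

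$$\big|\mathbb E[\psi\cdot(h-\mathbb E[h\mid t])]\big|\le M\eta\sum_j|c_j|.$$

*Proof.* Start with $t_i$ empty. While some section has inner product of magnitude more than $\eta$ with some $\phi_{ji}-\mathbb E[\phi_{ji}\mid t_i]$, add that section to $t_i$. Each addition raises $\sum_j\|\mathbb E[\phi_{ji}\mid t_i]\|_2^2$ by at least $\eta^2$, and this sum never exceeds $L$.

Now replace the factors of each product by their conditional expectations, one at a time. Each replacement changes the inner product of that product with $\psi$ by at most $\eta$. ∎

### 3.2. Systems of Programs

A *layout* is a sequence of positions, each holding a variable or a blank. A program *follows* it if its internal nodes occupy distinct positions, its edges point forward, and each node queries only the variable at its position. A layout is *read-$k$* if no variable occurs more than $k$ times.

**Definition 1.** A *system* consists of layouts with read bounds $k_1,k_2,\ldots\ge1$, together with programs that each follow one of them. Its *weight* is $\sum_j(2k_j-1)$. We identify a system with the tuple $F$ of its outputs. Let $H(w,Q,n)$ be the statement that every system of weight at most $w$, with at most $Q$ programs and at most $n$ variables, has $\mathrm{adv}(F)\le\sqrt n/Q$.

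We prove $H$ by induction on $w$. Fix an integer $Q\ge\max(w,2)$ and put

$$\zeta=(100Q)^{-6},\quad W=Q/\zeta,\quad p=\zeta W^{-Q},\quad D=p^{-60},\quad J=QD^2W^2/\zeta,\quad r=D^{2J}.$$

Let $Q'=\mathrm{tow}_a(Q)$. Every lower bound that we require of $Q'$ below is at most a tower of constant height over $Q$, so one absolute constant $a\ge2$ meets them all. In the next two lemmas we assume $n\ge Q'$ and $H(w-1,Q',n)$. We let $F$ be a system of the kind described in $H(w,Q,n)$, and let $\lambda$ be one of its layouts, with read bound $k$.

The first lemma cuts a layout in two.

**Lemma 3.3.** *Suppose that $\lambda=\lambda'\lambda''$, where $\lambda'$ is read-$j$, $\lambda''$ is read-$(k-j)$, and $1\le j<k$. Then $\mathrm{adv}(F)\le\sqrt n/(3rQ^2)$.*

*Proof.* Bypass the blanks, so that $\lambda$ has at most $Qn$ positions. Choose $C$ *landmarks* independently and uniformly from $\{1,\ldots,Qn\}$, where $C\le Q'$ is specified below. Put $d=\lceil Qn/\sqrt C\rceil$.

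Consider a program following $\lambda$ whose root is in $\lambda'$. Let $u(x)$ be the last landmark in $\lambda'$ on its path, or the root if there is none. The *walk* from a node proceeds until the next landmark or a leaf, for at most $2d$ steps. It *succeeds* if it reaches a landmark in $\lambda''$ or a leaf.

The walk from $u(x)$ can fail only if $d$ path nodes just before the cut, or $d$ path nodes just after it, contain no landmark. We can therefore fix the landmarks so that all these walks succeed except with probability $2Qe^{-\sqrt C}$ over $x$.

There are at most $(C+1)^Q$ possible tuples $\mathbf u$ of starting nodes. For a fixed tuple, the walks form a decision tree of depth at most $2Qd$. Let $R_{\mathbf u}$ be the sum of the distinct variables it queries. Let $E_{\mathbf u}$ be the event that $\mathbf u(x)=\mathbf u$ and all the walks succeed.

At a leaf of this tree where all walks succeed, $E_{\mathbf u}$ says only that each program visits its node of $\mathbf u$. Programs following $\lambda'$ can test this. The outputs are then given by programs following $\lambda''$. Hence, at every leaf, $\phi(F)1_{E_{\mathbf u}}$ is a function of a system of weight at most $w-1$ with at most $2Q$ programs. It follows that

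$$\big|\mathbb E[\phi(F)1_{E_{\mathbf u}}(S-R_{\mathbf u})]\big|\le\sqrt n/Q'.$$

The events $E_{\mathbf u}$ are disjoint, so the terms involving $R_{\mathbf u}$ contribute at most $\mathbb E\max_{\mathbf u}|R_{\mathbf u}|$. Each $R_{\mathbf u}$ is a martingale with at most $2Qd$ unit steps, and is therefore sub-Gaussian. Adding the failure event gives

$$\mathrm{adv}(F)\le\sqrt{2Qe^{-\sqrt C}n}+\sqrt{4Qd\ln\big(2(C+1)^Q\big)}+(C+1)^Q\sqrt n/Q'.$$

Take $C$ to be a sufficiently large fixed power of $rQ$. ∎

The second lemma removes a layout.

**Lemma 3.4.** *Suppose that $\lambda$ consists of $r$ blocks of $\lceil Qn/r\rceil$ positions, and that every variable occurs in exactly one block. Then $\mathrm{adv}(F)\le\sqrt n/(3Q)$.*

*Proof.* The layout has at most $2Qn$ positions. Until Step 3, "program" means a program following $\lambda$.

*Step 1: choosing a scale.* Divide $\lambda$ into $D^2$ equal intervals, and repeat this subdivision to depth $J$. The *density* of a path in an interval is the fraction of its positions that the path visits. Along a random chain of nested intervals, the density is a martingale in $[0,1]$. Hence at some depth the expected squared increments, summed over the programs and averaged over the input, are at most $Q/J$.

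Call the intervals at that depth *groups*, and let $g\ge n/r$ be their length. A group is *uneven* on an input if some program has density above $2/W$ in it, but density at most $1/W$ in one of its $D^2$ children. The expected fraction of uneven groups is at most $D^2W^2Q/J=\zeta$.

Divide each group into $D$ *segments* of $D$ children. The last child of each segment is its *window*.

*Step 2: a transcript.* We process the groups in order, knowing at each group the node at which every program enters or passes it. Reveal the variables in its windows. Then follow each program through at most $2g/W$ nodes of the group, revealing the variables read. This reveals at most $3\zeta g$ variables. Call their sum $R_G$, and call the sum of the group's other variables $S_G'$.

Call a program *unfinished* if it has not yet left the group. Since the window variables are known, a program has fewer than $W$ nodes at which it can leave a given window after having density above $1/W$ there.

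Define an automaton that reads the segments and records these nodes for all unfinished programs. It enters an absorbing failure state if one of these programs leaves a window elsewhere. Its width is at most $W^Q+1\le1/p$, and it fails only if the group is uneven.

Reveal the final state of the automaton. If this is the failure state, or had conditional probability less than $p$, reveal the entire group and call it *open*. Otherwise call the group *closed*, and let $A_G$ be the event that its unrevealed variables give this final state. In both cases we know where every program leaves the group. The expected fraction of open groups is at most $\zeta+pW^Q=2\zeta$.

Let $\Theta$ be the whole transcript. It determines the outputs of the programs following $\lambda$. Given $\Theta$, the unrevealed variables are uniform conditioned on $A=\bigcap_{G\text{ closed}}A_G$. The events $A_G$ concern disjoint variables, and each has probability at least $p$.

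*Step 3: one closed group.* For each segment $I$ of $G$, let $t_I$ be a function of a system on the unrevealed variables of $I$, with weight at most $w-1$ and at most $Q'$ programs. Put $\xi_G=\mathbb E[S_G'\mid A_G,t]$. Lemma 3.1 and the induction hypothesis give

$$\mathbb E[|\xi_G|1_{A_G}]\le8p^{14/3}\sqrt g+D\sqrt n/Q'\le p^4\sqrt g.$$

Also $\mathbb E[\xi_G^41_{A_G}]\le3g^2$. By Hölder's inequality,

$$\mathbb E[\xi_G^2\mid A_G]\le3^{1/3}p^{5/3}g\le\zeta g.\tag{1}$$

*Step 4: the transcript says little about $S$.* Let $S_G$ be the sum of all the variables of $G$. The terms $\mathbb E[S_G\mid\Theta]$ are martingale differences in the order of the groups. Such a term equals $S_G$ for an open group, and $R_G+\mathbb E[S'_G\mid A_G]$ for a closed group. Using (1) with constant $t_I$, its second moment is at most

$$g\sqrt{3\Pr[G\text{ open}]}+6\zeta g+2\zeta g.$$

Summing over the groups gives

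$$\mathbb E\big(\mathbb E[S\mid\Theta]\big)^2\le22\sqrt\zeta\,Qn.\tag{2}$$

*Step 5: the other layouts add little.* Fix $\Theta$ and a function $\phi$ with $|\phi|\le1$. Substitute the known outputs into $\phi(F)$. The result $\psi$ is a function of the programs on the other layouts.

Let $S'=\sum_{G\text{ closed}}S'_G$, $c=\mathbb E[S'\mid A]$, and $h=1_A(S'-c)$. We have $\Pr[A]\ge p^r$ and $|c|\le p^{-r}\sqrt n$. By summing over the state sequences of the automata, we can write $h$ as a sum of at most $(r+1)p^{-r}$ products over segments. The factors have norm at most one, and the coefficients have magnitude at most $p^{-r}\sqrt n$.

Lemma 3.2, with $\eta=\zeta p^{3r}/(r(r+1))$, gives tuples $t_I$ of sections such that

$$|\mathbb E[\psi h]|\le\mathbb E\big|\mathbb E[h\mid t]\big|+\zeta p^r\sqrt n.$$

Each section is a function of at most $Q$ programs following the other layouts. Thus the $t_I$ satisfy the assumption of Step 3. Dividing by $\Pr[A]$, we obtain

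$$\big|\mathbb E[\psi(S'-c)\mid A]\big|\le\mathbb E\Big[\big|\textstyle\sum_G\xi_G-c\big|\ \Big|\ A\Big]+\zeta\sqrt n.$$

Given $A$, the $\xi_G$ are independent and their sum has mean $c$. By (1), the right side is at most $\sqrt{2\zeta Qn}+\zeta\sqrt n$. Since $S-\mathbb E[S\mid\Theta]=S'-c$, combining this with (2) yields

$$\mathrm{adv}(F)\le\Big(\sqrt{22\sqrt\zeta\,Q}+\sqrt{2\zeta Q}+\zeta\Big)\sqrt n\le\frac{\sqrt n}{3Q}.\qquad∎$$

**Lemma 3.5.** *$H(w,Q,n)$ holds whenever $Q\ge\max(w,2)$ and $n\ge\mathrm{tow}_{aw}(Q)$.*

*Proof.* A system of weight zero is constant. For $w\ge1$, induction gives $H(w-1,Q',n)$. Take a layout, delete its blanks, and pad it to $r$ blocks of $\lceil Qn/r\rceil$ positions. Partition the variables into the following classes:

- those absent from the layout;
- those occurring in exactly one block;
- for each $b$ and $j$, those that first occur in block $b$, occur $j$ times there, and also occur later.

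The contribution of a class to $\mathbb E[\phi(F)S]$ can be bounded after fixing all variables outside it. The first class contributes at most $\sqrt n/Q'$, by induction. Lemma 3.4 applies to the second. Lemma 3.3, with the cut after block $b$, applies to each of the at most $rQ$ others. The total is at most $\sqrt n/Q$. ∎

**Theorem 3.6.** *Every branching program $T$ with at most $N$ nodes, $N\ge2$, satisfies*

$$\sum_i\big|\mathbb E[x_iT(x)]\big|=O\Big(\sqrt{N/\log^*N}\Big).$$

*Proof.* By negating variables, assume that all the expectations are nonnegative. Let $k=\lfloor\log^*N/(4a)\rfloor$. If $k=0$, the trivial bound $\sqrt N$ suffices. Otherwise, at most $N/k$ variables label more than $k$ nodes, and they contribute at most $\sqrt{N/k}$. After fixing them, apply Lemma 3.5 with $w=2k-1$, $Q=2k$ and $n=N$. The remaining variables contribute at most $\sqrt N/(2k)$. ∎

The passage from this bound to the coin problem is standard; see [Agr20].

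**Corollary 3.7.** *A program with at most $N$ nodes has $\mathrm{err}_\beta\ge1/2-O(\beta\sqrt{N/\log^*N})$. Programs with $o(n\log^*n)$ nodes agree with the majority of $n$ bits on a $1/2+o(1)$ fraction of the inputs.*

*Proof.* Let $e(y)$ be the expected output when the variables have mean $y$, where $|y|\le1/2$. This distribution is obtained by fixing each variable to $\mathrm{sign}(y)$ with probability $|y|$ and leaving the rest uniform. The expected sum of the first-level coefficients of the restricted program is $(1-|y|)e'(y)$. Thus $|e'(y)|=O(\sqrt{N/\log^*N})$, which proves the first claim.

For the second, $e(\tanh(s/\sqrt n))-e(0)\to0$ for every fixed real $s$. Equivalently, $\mathbb E[(T-\mathbb ET)e^{sS/\sqrt n}]\to0$. Linear combinations of exponentials approximate the sign function in $L^2$ of the Gaussian measure. The central limit theorem and the sub-Gaussian tails of $S/\sqrt n$ then give $\mathbb E[T\,\mathrm{sign}(S)]\to0$. ∎

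## 4. A LOWER BOUND FOR SMALL ERROR

The additive errors in Section 3 are too large to detect an exponentially small probability. We now construct inputs on which the outputs are exactly equal.

### 4.1. Products in a Finite Monoid

A map from $\{\pm1\}^c$ to itself is *coordinatewise* if each output coordinate depends only on the corresponding input coordinate. The first part of the next proof is a length-times-width argument of the kind in [MS56]; compare [Wan24].

**Lemma 4.1.** *For every finite monoid $\mathcal M$, integer $c\ge0$ and $\theta>0$, the following holds for all sufficiently large $R$. Given $g_1,\ldots,g_R:\{\pm1\}^c\to\mathcal M$, there are coordinatewise maps $\pi_1,\ldots,\pi_R$, all but at most $\theta R$ of them the identity, such that $\prod_tg_t(\pi_t(\sigma))$ does not depend on $\sigma$.*

*Proof.* Consider an automaton of width $w$ reading $L$ signs, and an integer $d>\sqrt{wL}$. We claim that some final state is reached both by a word with fewer than $d$ plus signs and by a word with fewer than $d$ minus signs.

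Suppose not, and call a final state accepting if a word of the second kind reaches it. For a state $v$, let $P(v)$ be the least number of plus signs on a path to acceptance. Let $M(v)$ be the least number of minus signs on a path to rejection. Both are at least $d$ at the start.

For $1\le i,j\le d$, take a latest state $v$ with $P(v)\ge i$ and $M(v)\ge j$. It is not final. Its minus successor has $P\ge i$, and hence $M<j$, so $M(v)=j$. Symmetrically, $P(v)=i$. This gives $d^2>wL$ distinct nonfinal states, a contradiction.

We prove the lemma by induction on $c$, the case $c=0$ being trivial. Regard $g_t$ as a function of its last coordinate, with values in the monoid of all functions $\{\pm1\}^{c-1}\to\mathcal M$. Cut the sequence into chunks of a large fixed length. Apply the claim to the automaton that stores partial products.

In each chunk, the resulting two words define maps on the last coordinate which make the chunk's product independent of that coordinate. All but a $\theta/3$ fraction of these maps are the identity. Now apply the induction hypothesis to the chunks, with parameter $\theta/3$. Use constant maps on the final incomplete chunk. ∎

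### 4.2. One Region

A *region* is an interval of $r$ blocks of $\ell$ positions, such that no variable occurs in two of its blocks. We consider $q$ programs on a region, each with its own start node. Their edges and start nodes may lie beyond the region. The *state* of a program at time $t$ is the first node of its path beyond the first $t$ blocks.

A *source* gives each variable $i$ a function $a_i:\{\pm1\}\to\{\pm1\}$. Given a coloring $\chi$ of the variables with $c$ colors, each $\sig\in\{\pm1\}^c$ defines an input by $x_i=a_i(\sigma_{\chi(i)})$. We also fix a *neutral* assignment. These $2^c+1$ ways of assigning a block are called *letters*.

A *plan* consists of a partial assignment $\rho$ and a coordinatewise map $\pi_t$ for each block. It changes the source as follows. A variable assigned by $\rho$ becomes that constant. For any other variable $i$ in block $t$, the function $a_i$ is replaced by $b\mapsto a_i(\pi_{t,\chi(i)}(b))$.

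We seek a plan under which the final states do not depend on $\sigma$. It is essential that $\rho$ and these states come from a bounded list that is known *before the source is given*.

Let $0<\alpha\le1$ and $\theta=1/\lceil10/\alpha\rceil$. Lemma 4.2 below defines a threshold $r_0(q,c,\alpha)$ by induction on $q$. Put $h_0=r_0(q-1,c,\theta)$. A crossing of a block is *heavy* if it visits more than $\theta\ell$ nodes. A path across $h\ge h_0$ blocks is *short* if it visits at most $2\theta h\ell$ nodes. A *skip rule*, which may not inspect the source, either supplies a short path from a current state or declines.

**Algorithm.** If $q=0$, return the plan that changes nothing. Otherwise process the blocks in order, keeping all current states independent of $\sigma$. Repeatedly take the first available step.

1. **Skip.** If the rule supplies a short path across the next $h$ blocks, fix the variables it queries, at cost $2\theta h\ell$. Recursively treat the other $q-1$ programs, restricted by these values, on those $h$ blocks with parameter $\theta$. The values fixed first take priority.
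2. **Merge.** Use a plan for the next $h$ blocks, for any $h$, that makes some whole blocks neutral and applies coordinatewise maps to others, at cost $\ell$ per altered block. Its cost must be at most $5\theta h\ell$, and its final states must not depend on $\sigma$. Each final state must also be *anchored*: there is a block $b$ of the step such that $b$ and all later blocks of the step are neutral, and the state is obtained by continuing some heavy neutral crossing of $b$.
3. **Idle.** Make the next block neutral, at cost $\ell$.

For each program and each $b$ there are fewer than $1/\theta$ anchored states. We name such a state by $b$ and its rank among them. A *history* records the types and lengths of the steps, the neutral blocks, and the names of the anchored states, including those in recursive calls.

The number of histories is bounded in terms of $q,c,\alpha,r$. Given the programs, the neutral assignment and the rule, a history determines $\rho$ and the current states without reference to the source. A history is *void* if it disagrees with the rule or names a state that does not exist.

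An *accident* occurs if the rule declines although some sequence of letters gives a short path from a current state.

**Lemma 4.2.** *There is a number $r_0(q,c,\alpha)$ such that, if $r\ge r_0$ and no accident occurs, the algorithm has total cost at most $\alpha r\ell$.*

*Proof.* For $q=0$ take $r_0=1$. By induction, skips and merges together cost at most $5\theta r\ell$. It suffices to show that there are at most $2\theta r$ idle steps outside the recursive calls. Suppose there are more, and call their starting times *idle*. We find an idle time at which a merge was available.

*Choosing a scale.* Call a state of a program at time $t$ *heavy* if a heavy crossing of block $t$, under some letter, ends there. There are at most $q(2^c+1)/\theta$ heavy states at each time. The *age* of such a state is $t-s$, where $s\le t$ is the latest idle time from whose actual state it can be reached by letters. The age is infinite if there is no such time.

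Let $J=q(2^c+1)\theta^{-5}$. Choose $h_0=\tau_0<\tau_1<\cdots<\tau_J$, growing as specified below, and set $r_0=\tau_J/\theta$. For some $i$, at most $\theta^4r$ times have a heavy state with age in $(\tau_i,\tau_{i+1}]$. Call these times *irregular*, and put $\tau=\tau_i$, $h=\tau_{i+1}$, and $\omega=\tau/\theta$.

At least $\theta r$ idle times are at most $r-h$. By averaging, one of them, say $s$, has at most $\theta^3h$ irregular times in $(s,s+h]$.

Call $t\in(s,s+h]$ *shadowed* if, for some $u\in[s,t)$, more than $\theta(t-u)$ times in $(u,t]$ are irregular. Choosing such intervals greedily from the right covers the shadowed times by disjoint intervals. Hence there are at most $\theta^2h$ shadowed times.

*Heavy crossings are unavoidable.* Let $t$ be unshadowed, with $t+\omega\le s+h$. We claim that every path by letters from an actual state at time $s$ crosses one of the blocks $t+1,\ldots,t+\omega$ heavily.

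Suppose some path does not. Let $u$ be the last regular time in $(s,t]$ at which it completes a heavy crossing, or $u=s$ if there is none. Its state at time $u$ can be reached from the actual state at an idle time $s'\in[u-\tau,u]$. Indeed, if $u>s$ then the age of that state is at most $h$, and hence at most $\tau$.

Different blocks have disjoint variables, so we may join the two paths at time $u$. The resulting path from $s'$ to $t+\omega$ has at most

$$\tau+\theta(t-u)\le\theta(t+\omega-s')$$

heavy crossings. It is therefore short. This is an accident at time $s'$, which proves the claim.

*Constructing the merge.* Take $h$ to be a multiple of $L=2\omega/\theta$, and cut $(s,s+h]$ into periods of $L$ blocks. The last $2\omega$ blocks of a period form its window. A period is *good* if the first half of its window contains an unshadowed time. The other periods have total length at most $2\theta h$.

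Make those other periods and all the windows neutral, and end the step with the last good period. By the claim, the states at the end of a good period are anchored in its window. Thus each program has at most $L$ possible states there.

Use one letter $\sigma$ throughout the remaining blocks of each good period. The joint states then evolve as an automaton of width $L^q$, with at least $(1-2\theta)h/L$ layers. Choose $\tau_{i+1}$ large enough in terms of $\tau_i$ that Lemma 4.1 applies to the monoid of maps on $L^q$ points. Altering at most $\theta h$ further blocks makes the final states independent of $\sigma$.

The cost is at most $4\theta h\ell$, and the length is at least $4h/5$. Thus a merge was available at time $s$, a contradiction. ∎

### 4.3. The Whole Program

Fix $0<\eta<1$. For a program divided into $M$ regions, define $q_1=c_1=1$, $\alpha_1=\eta$, and

$$r_j=r_0(q_j,c_j,\alpha_j),\qquad q_{j+1}=q_jC_j,\qquad c_{j+1}=c_j(r_j+1),\qquad\alpha_{j+1}=\frac{\theta_j}{13Mr_j}.$$

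Here $C_j$ bounds the number of histories for these parameters, and $\theta_j$ is the smallest value of $\theta$ in the recursion. Let $r(M)=\prod_{j\le M}r_j$.

Put $M_0=1$ and $M_{i+1}=M_i\,r(M_i)$ for $i<I=\lceil1/\eta\rceil$. Consider a program with $N$ positions, padded so that $M_I$ divides $N$. For its partition into $M_i$ equal intervals, count the pairs consisting of a variable and an interval in which it occurs. This count is nondecreasing in $i$ and is at most $N$. Some refinement therefore increases it by at most $\eta N$.

Consequently, after fixing at most $\eta N$ *exceptional* variables, the program consists of $M\le M_I$ equal regions, where region $j$ has $r_j$ blocks. Let $\chi_j$ color a variable by the block, if any, that contains it in each of the regions $1,\ldots,j-1$. This uses at most $c_j$ colors.

**Forward pass.** We build lists $\mathcal F_j$ of pairs $(\kappa,v)$, where $\kappa$ is a partial assignment and $v$ is a start node. The list $\mathcal F_1$ contains only the empty assignment with the root.

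The pairs in $\mathcal F_j$ define $q_j$ programs on region $j$, with repetitions if necessary. For every complete nonvoid history for these programs, and every $(\kappa,v)\in\mathcal F_j$, put $(\kappa',v')$ in $\mathcal F_{j+1}$. Here $\kappa'$ extends $\kappa$ by the history's assignment $\rho$, with $\kappa$ taking priority, and $v'$ is the corresponding final state. No source is used in this pass.

**Backward pass.** Start with any source $a^{M+1}$. For $j=M,\ldots,1$, run the algorithm on the programs of $\mathcal F_j$, with source $a^{j+1}$, coloring $\chi_j$, and parameter $\alpha_j$. Apply the resulting plan to obtain $a^j$. Finally, define two inputs by $x_i^b=a_i^1(b)$, for $b=\pm1$.

**Lemma 4.3.** *The inputs $x^+$ and $x^-$ reach the same leaf. If no accident occurs, the plans have total cost at most $\eta N$.*

*Proof.* We show by downward induction on $j$ that, for each $(\kappa,v)\in\mathcal F_j$, the program restricted by $\kappa$ and started at $v$ reaches the same leaf on all inputs of the source $a^j$ with coloring $\chi_j$. For $j=M+1$, the node $v$ is already a leaf.

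For $j\le M$, the plan makes the program leave region $j$ at a fixed node $v'$, and $(\kappa',v')\in\mathcal F_{j+1}$. Outside the domain of $\kappa'$, each input under consideration is an input of $a^{j+1}$ with coloring $\chi_{j+1}$. This holds because the map applied to a variable depends only on its $\chi_j$-color and its block. The induction hypothesis now applies.

The cost bound follows from Lemma 4.2, since $\alpha_j\le\eta$. ∎

**Theorem 4.4.** *For every $K$, every $0<\gamma<1/2$, and all sufficiently large $n$, the following holds. In any branching program with at most $Kn$ nodes on $n$ variables, some input with at most $\gamma n$ plus signs reaches the same leaf as some input with at most $\gamma n$ minus signs.*

*Proof.* Take $\eta=\gamma/(4K)$, assuming $K\ge1$, and pad to $N\le2Kn$ positions. Use the rule that supplies the first short path whenever one exists. This rule has no accidents. Start from $a_i^{M+1}(b)=b$. The cost of a plan bounds the number of variables it alters, so $x_i^b=b$ for all but $2\eta N\le\gamma n$ variables. Apply Lemma 4.3. ∎

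### 4.4. Uniformity in the Advantage

For a small bias we cannot afford to fix variables to arbitrary values. We run the same construction with random values instead.

**Theorem 4.5.** *For every $\eta'>0$ there is $\Lambda$ such that, if $0<\beta\le1/2$ and $\beta^2N\ge\Lambda$, every program with at most $N$ nodes has $\mathrm{err}_\beta\ge e^{-\eta'\beta^2N}$.*

We first describe the random choices and prove a comparison lemma. The exceptional variables receive uniform values, and each region receives an independent uniform neutral assignment. The values $a_i^{M+1}(b)$ are independent signs of mean $b\beta$.

For a horizon of $h\ge h_0$ blocks, put $d=2\theta h\ell$. The skip rule selects the first program and horizon for which a uniform assignment gives a short path with probability at least $e^{-10\beta^2d}$. It samples the path conditioned on being short, using fresh randomness for each partial history. If there is no such program and horizon, it declines.

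Suppose that two experiments differ only in the means of at most $u$ adaptively selected tosses, and that these means lie in $[-\beta,\beta]$. Each such toss multiplies the second moment of the likelihood ratio by at most $1+4\beta^2/(1-\beta^2)\le e^{6\beta^2}$. By Cauchy–Schwarz, every event $E$ satisfies

$$\Pr\nolimits_1[E]\le e^{3\beta^2u}\Pr\nolimits_2[E]^{1/2}.\tag{3}$$

A *description* for regions $j,\ldots,M$ lists a history and maps $\pi_t$ for each region $j'$, with cost at most $\alpha_{j'}N/M$. The number of descriptions is bounded in terms of $\eta$ alone. A fixed description, if none of its histories is void, defines a random source $a^j$. This is so whether or not the backward pass selects it.

**Lemma 4.6.** *Condition on the exceptional values and on the randomness of the regions before $j$. Fix a description of cost at most $u$, and fix signs $b_i$. Let $\nu$ be the product distribution with means $b_i\beta$. The probability that the description is nonvoid and $(a_i^j(b_i))_i\in E$ is at most $e^{13\beta^2u}\nu(E)^{1/2}$.*

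*Proof.* Generate the regions in increasing order. In each region, first generate the skip paths and neutral blocks of the specified history, in order. Then generate the rest of that region's randomness. Generate $a^{M+1}$ last.

Replace each specified skip path by an unconditioned uniform path, declaring the description void if that path is not short. The original probability is at most $e^{10\beta^2u}$ times the new one.

Each coordinate $a_i^j(b_i)$ is now determined by a single fresh toss, which is identified before it is made. All but at most $u$ of these tosses have mean $b_i\beta$. Changing the remaining ones to that mean gives an experiment in which the event has probability at most $\nu(E)$. Apply (3). ∎

*Proof of Theorem 4.5.* Padding at most doubles $N$ when $\Lambda$ is large. We show that the padded program has error at least $e^{-60\eta\beta^2N}$, which suffices with $\eta=\min(1/2,\eta'/120)$.

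We first bound the probability of an accident. Fix a region $j$, a partial history, a program, a horizon, a sequence of letters, and a description of the later regions. Condition on the earlier randomness and on the randomness used by the partial history. The neutral values in the blocks still to be processed remain uniform.

Suppose the rule declines. A uniform assignment then gives a short path with probability less than $e^{-10\beta^2d}$. Shortness is decided by at most $d$ queries. By (3), it has probability at most $e^{-2\beta^2d}$ under every product distribution with means in $[-\beta,\beta]$.

The later regions have total cost $u\le\alpha_{j+1}N\le d/26$. Apply Lemma 4.6 to $a^{j+1}$, and average over the neutral values using Jensen's inequality. The specified letters give a short path with probability at most

$$e^{13\beta^2u-\beta^2d}\le e^{-\beta^2d/2}.$$

Both $N/d$ and the number of choices fixed above are bounded in terms of $\eta$. Thus, for large $\beta^2N$, with probability at least $1/2$ none of these accidents occurs. In that case, downward induction using Lemma 4.2 shows that the backward pass produces a description. By Lemma 4.3, $T(x^b)\ne b$ for some $b$.

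Under either coin distribution, the probability of a mistake is at most $2\,\mathrm{err}_\beta(T)$. Apply Lemma 4.6 with $j=1$, then Jensen's inequality and (3) for the exceptional variables. Summing over descriptions and over $b$ gives

$$\frac12\le C(\eta)\,e^{13\eta\beta^2N}\Big(e^{3\eta\beta^2N}\sqrt{2\,\mathrm{err}_\beta(T)}\Big)^{1/2}.$$

Hence $\mathrm{err}_\beta(T)\ge c(\eta)e^{-58\eta\beta^2N}$ for some $c(\eta)>0$. This is the required bound when $\beta^2N$ is large. ∎

### 4.5. The Size of Boosted Programs

The two arguments together cover the whole range of parameters.

**Theorem 4.7.** *For every $K$ there is $m_0$ such that, whenever $0<\delta\le1/6$, $0<\varepsilon\le1/3$, and $m=\delta^{-2}\ln(1/\varepsilon)\ge m_0$,*

$$B(\delta,\varepsilon)>K\,\frac{\ln(1/\varepsilon)}{\delta^2}.$$

*Moreover, for each fixed $\varepsilon<1/2$, we have $B(\delta,\varepsilon)=\Omega(\delta^{-2}\log^*(1/\delta))$ as $\delta\to0$.*

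*Proof.* Put $\beta=3\delta$ and $N=\lfloor Km\rfloor$, and take $\Lambda$ from Theorem 4.5 with $\eta'=1/(18K)$. If $\beta^2N\ge\Lambda$, every program with at most $N$ nodes has coin error at least $\sqrt\varepsilon$.

If $\beta^2N<\Lambda$, Corollary 3.7 gives coin error at least $1/2-O(\sqrt{\Lambda/\log^*N})$. This is at least $2/5$ when $m_0$ is large. In either case Lemma 2.1 applies.

The last assertion follows directly from Corollary 3.7 and Lemma 2.1. ∎

## 5. SUMMARY AND OPEN PROBLEMS

No boosting algorithm that outputs a branching program can guarantee error $\exp(-\Omega(\delta^2|T|))$. With $m=\delta^{-2}\ln(1/\varepsilon)$, the optimal size is $\omega(m)$ by Theorem 4.7, and $O(m\log^3m)$ by [Fre95, ST97]. The $\delta$-weak learning hypothesis implies the weak index reduction hypothesis of [MM02] with parameter $\delta^2/16$ [KM96]. The corresponding lower bound therefore holds under that hypothesis as well.

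We have not determined the exact order of the size. Our overhead is $\log^*m$ at constant error, and it grows more slowly still in the general case. A lower bound of $m(\log m)^c$ for some $c>0$ would match the upper bound except for the exponent of the logarithm. The obstacle in both of our arguments is that removing one layout or region multiplies the number of programs that must be handled in the others.

The arguments also use determinism to reveal or fix short paths. We do not know whether nondeterministic branching programs of linear size can compute approximate majority.
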